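# The Filter Degree at Which Laplacian Networks Identify Almost Every Image up to Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks built from polynomials of the grid Laplacian and global statistics, such as TIGraNet, are invariant to graph isometries. The best one can ask is that they discard nothing else. We study the filter degree that this requires, in exact arithmetic, for uniformly random periodic images with $N$ pixels and $q=N^{o(1)}$ gray levels. Let $M_-$ solve $M\log q+\frac12M^2\log\kappa=\log N$, where $\kappa=2$ for the 4-neighbor grid and $\kappa=3$ for the 8-neighbor grid. Below total degree $(1-\varepsilon)M_-$, almost every image has exponentially many non-isometric twins that no network without dynamic pooling can tell from it, whatever its width and weights. Conversely, one layer of polynomially many filters of degree $(1+\varepsilon+O(1/q))M_-$ identifies almost every image up to graph isometry. The threshold is therefore sharp when $q\to\infty$, and for $q=256$ the asymptotic bounds differ by less than $0.3\%$. For fixed $q$, dynamic pooling that retains ties can lower the degree by at most a constant factor.

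## 1 Introduction

An invariant representation should ignore the position and orientation of an image, but it should still separate different images. Khasanova and Frossard [1] obtain invariance by treating an image as a signal on the grid graph. Their network, TIGraNet, filters the signal with polynomials of the Laplacian and records global statistics of the responses. They prove that these filters are equivariant to graph isometries, and they view the polynomial degree as the analogue of the kernel size of a convolutional network.

The strongest form of such an invariance result would say that two images have the same features *only* when they are isometric. It is not clear what this costs. Filters of degree $M$ cover about $M^2$ pixels, but together they produce only $M+1$ independent numbers at each node. The statistics then forget which numbers came from neighboring nodes.

We bound this cost from both sides for uniformly random images with periodic borders. The $M+1$ numbers carry at most about $M\log q+\frac12M^2\log\kappa$ nats, where $\kappa$ is the logarithmic capacity of the spectrum of the grid. If this falls short of $\log N$ by a constant factor, every network without pooling loses almost all the information in the image. We then construct a wide one-layer network that identifies almost every image, with a degree that exceeds the lower bound by an asymptotic factor $1+O(1/q)$. In particular, for every fixed number of gray levels the least degree is $\Theta(\sqrt{\log N})$.

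## 2 Related work

We first review results on the expressive power of graph networks, and then results on reconstruction from local views.

### 2.1 Expressive power of graph networks

Polynomial Laplacian filters were popularized in deep learning by [2]. The separating power of message passing is bounded by color refinement [3], and [4] studies the corresponding questions for spectral filters. The work in [5] measures how well such filters approximate linear operators on lattices. Short walk counts distinguish the vertices of a dense random graph [6], and sums of nonlinear features can determine a multiset [7]. These results do not say when the multiset of filter responses determines the arrangement of the pixels.

### 2.2 Reconstruction from local views

Mossel and Ross [8] asked when a random lattice labeling is determined by the multiset of its patches. The closest work to ours is that of Ding and Liu [9], who locate the threshold at patch area $\log N/\log q$, also for patches known up to rotation and reflection. See also [10] for binary pictures and [11] for non-uniform labels. We borrow two ideas from this literature: counting histograms, and growing a reconstruction through views that occur only once.

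These methods join patches along their overlaps, which filter responses do not display. Moreover, the probability of a given patch is immediate, whereas that of a given response vector is a small-ball problem. We replace overlaps by linear relations between responses. We treat the small-ball problem with Shmerkin's theorem on self-similar measures [12], [13]. To the best of our knowledge, no threshold was previously known for reconstruction from Laplacian filter responses.

## 3 Graph signal processing elements

To remove border effects we work on the torus $V=\mathbb Z_n^2$, with $N=n^2$. An *image* is a map $y:V\to\{0,\dots,q-1\}$, and a *random image* has independent uniform pixels. Logarithms are natural. Throughout, $n\to\infty$, and $q=q(n)\ge2$ satisfies $\log q=o(\log N)$.

The *graph isometries* are the $8N$ maps $v\mapsto Rv+a$, where $R$ is a symmetry of the square and $a\in V$. We treat two grids together.

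| Grid | $\kappa$ | Step set $S$ | Norm | Normalized Laplacian $\mathcal L$ |
|---|---|---|---|---|
| 4-neighbor | 2 | $\{(\pm1,0),(0,\pm1)\}$ | $\ell^1$ | $I-A/4$ |
| 8-neighbor | 3 | $\{-1,0,1\}^2$ | $\ell^\infty$ | $(9I-A)/8$ |

Here $Ay(v)=\sum_{\sigma\in S}y(v+\sigma)$. We write $|u|$ for the norm and $B(v,k)$ for its closed balls. The spectrum of $A$ lies in $[-4,4]$ and $[-3,9]$, respectively. Each interval has an integer midpoint and length $4\kappa$, hence logarithmic capacity $\kappa$.

Polynomials of degree at most $M$ in $\mathcal L$ and in $A$ coincide. Their responses at $v$ are therefore exactly the linear functions of the *profile*
$$\Phi_y^M(v)=\big(y(v),Ay(v),\dots,A^My(v)\big)\in\mathbb Z_{\ge0}^{M+1}.$$

The norm is the maximum of four linear forms $\ell$, namely $\pm u_1\pm u_2$ on the first grid and $\pm u_1,\pm u_2$ on the second. Each form defines a *side* of the sphere of radius $k$,
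$$\Sigma_\ell(k)=\{u:|u|=\ell(u)=k\}=\{ke+j\tau:0\le j\le(\kappa-1)k\},$$
where $e$ is a corner of the unit ball and $\tau$ is the lattice step along the side. Counting shortest walks shows that the kernel of $A^k$ has weight $w_{k,j}$ at $ke+j\tau$, where
$$\sum_jw_{k,j}t^j=f(t)^k,\qquad f(t)=1+t+\dots+t^{\kappa-1}.$$

## 4 Graph-based convolutional network

We recall the architecture of [1]. A spectral layer applies polynomials of $\mathcal L$ to linear combinations of its input maps. A dynamic pooling layer selects, for each map, a prescribed number of active nodes with the largest values, and these selections mask the subsequent maps. We assume that all nodes tied at the cutoff are retained, since arbitrary tie-breaking can violate invariance.

For each final map $z$ and each $k\le K_{\max}$, the statistical layer outputs the mean and variance of $|T_k(\mathcal L-I)z|$, where $T_k$ is the Chebyshev polynomial. We call these outputs the *features*. They are the only input of the classifier.

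The *total degree* is $K_{\max}$ plus the sum of the degrees of the spectral layers. A network is *unpooled* if its pooling layers retain every node. The features of an unpooled network of total degree at most $M$ depend only on the multiset $\{\Phi^M_y(v)\}_{v\in V}$.

## 5 Discriminative power of graph filters

We first prove the lower bound. We then estimate how widely profiles are spread, and use this estimate in the construction.

**Definition 1.** A network *identifies* an image $y$ if every image with the same features equals $y\circ g$ for a graph isometry $g$.

Put
$$\kappa_q=\frac{f(1)}{f(1/q)}\in[4/3,\kappa),$$
and let $M_-\le M_+$ be the positive solutions of
$$M_-\log q+\tfrac12M_-^2\log\kappa=\log N=M_+\log q+\tfrac12M_+^2\log\kappa_q .$$
Both tend to infinity and are $O(\sqrt{\log N})$. Substitution gives
$$M_+/M_-\le\sqrt{\log\kappa/\log\kappa_q}=1+O(1/q).\tag{1}$$

### 5.1 Lower bound on the degree

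**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$ and let $M\le(1-\varepsilon)M_-$. With probability $1-o(1)$, a random image $y$ has at least $q^N\exp(-N^{1-\varepsilon/2})$ twins $y'$ such that:*

- *every unpooled network of total degree at most $M$ has the same features on $y$ and $y'$;*
- *$y'$ agrees with each isometric copy of $y$ on at most $(1/q+\delta)N$ pixels.*

*If instead $(2M+1)^2\log q\le(1-\varepsilon)\log N$, the same holds for networks with pooling.*

*Proof of Theorem 1.* **Counting profiles:** As in Fekete's classical capacity arguments, we change basis to monic Chebyshev polynomials. Let $c$ be the midpoint of the spectral interval and put
$$P_k(x)=2\kappa^kT_k\big((x-c)/(2\kappa)\big).$$
Then $P_0=2$, $P_1=x-c$ and $P_{k+1}=(x-c)P_k-\kappa^2P_{k-1}$. Thus $P_k$ is a monic integer polynomial for $k\ge1$. The integers $y(v),P_1(A)y(v),\dots,P_M(A)y(v)$ therefore determine the profile.

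The operator norm of $P_k(A)$ is at most $2\kappa^k$, and each row has at most $(2k+1)^2$ nonzero entries. By Cauchy–Schwarz, the row has $\ell^1$ norm at most $(4k+2)\kappa^k$. Hence $P_k(A)y(v)$ takes at most $q(4k+2)\kappa^k$ values. The number $R_M$ of possible profiles thus satisfies
$$\log R_M\le(M+1)\log q+\tfrac12M(M+1)\log\kappa+M\log(4M+2).\tag{2}$$

**Counting twins:** For $M\le(1-\varepsilon)M_-$, Eq. (2) gives $R_M\le N^{1-\varepsilon+o(1)}$. Group the images by their multiset of profiles. There are at most $(N+1)^{R_M}\le\exp(N^{1-\varepsilon+o(1)})$ classes. The classes with fewer than $2q^N\exp(-N^{1-\varepsilon/2})$ elements therefore contain $o(q^N)$ images in total.

By Hoeffding's inequality, at most $8Nq^Ne^{-2\delta^2N}$ images agree with some isometric copy of $y$ on more than $(1/q+\delta)N$ pixels. Removing them from the class of $y$ proves the first statement.

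**Pooling:** Suppose that two images have the same multiset of oriented radius-$M$ patches. By induction over the layers, every map and mask at $v$ is, in both images, the same function of the patch at $v$ whose radius is the degree used so far. Filtering clearly preserves this property. Pooling preserves it because the multisets of active values coincide, and hence so do the cutoffs.

The two images thus have equal features. There are at most $q^{(2M+1)^2}\le N^{1-\varepsilon}$ possible patches, so the same count applies. ∎

### 5.2 Spread of the filter responses

We now show that the count in Eq. (2) is nearly attained. Let $X_0,X_1,\dots$ be independent and uniform on $\{0,\dots,q-1\}$, and put
$$\rho_k(q)=\max_z\Pr\Big(\sum_jw_{k,j}X_j=z\Big).$$
We use the following published result.

**Fact** (Shmerkin [12, Theorem 6.2]; see also [13, Theorem 3.1, Lemmas 4.1 and 4.6]). *Fix $q\ge2$, and let $\nu_t$ be the law of $\sum_{j\ge0}t^jX_j$. For almost every $t\in(0,1)$ and every positive $\alpha<\min\{1,\log q/\log(1/t)\}$, there is $C$ such that $\nu_t(I)\le C|I|^\alpha$ for all intervals $I$.*

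The bound on the exceptional set of $t$ goes back to Hochman [14].

**Theorem 2.** *For every $\eta>0$ there is $C$ such that, for all $q\ge2$ and $k\ge0$,*
$$\rho_k(q)\le C\,q^{-1}\kappa_q^{-k}e^{\eta k}.$$

*Proof of Theorem 2.* **Fixed $q$:** Fix $h\ge1$ and split the indices into blocks $\{ih,\dots,ih+h-1\}$, ignoring an incomplete last block. Let $p_{k,i}$ be the largest probability that the weighted sum over block $i$ lies in a closed interval of length $(q-1)\sum_{j<ih}w_{k,j}$.

Reveal the variables in decreasing order of index. If the total is to equal $z$, each block sum must lie in such an interval, determined by the variables already revealed. Hence $\rho_k\le\prod_ip_{k,i}$. For large $k$ this gives
$$\frac1k\log\rho_k\le\int_0^{(\kappa-1)/2}\frac1h\log p_{k,\lfloor xk/h\rfloor}\,dx.\tag{3}$$

The function $x(t)=tf'(t)/f(t)$ is an increasing diffeomorphism from $(0,1)$ onto $(0,(\kappa-1)/2)$. Fix $t$ and put $i=\lfloor x(t)k/h\rfloor$. The numbers $w_{k,j}t^j/f(t)^k$ form the law of a sum of $k$ independent copies of a variable on $\{0,\dots,\kappa-1\}$ with mean $x(t)$. By the local central limit theorem,
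$$w_{k,j-1}/w_{k,j}\to t\qquad\text{when }j=x(t)k+O(1).$$
The sequence $(w_{k,j})_j$ is log-concave, being a convolution of log-concave sequences. So the ratios at smaller indices are at most $t+o(1)$.

Divide block $i$ by its last weight. After relabeling, its sum is within $o(1)$ of $\sum_{j<h}t^jX_j$, and the interval has length at most $(q-1)t^h/(1-t)+o(1)$. An independent tail $\sum_{j\ge h}t^jX_j$ lies in $[0,(q-1)t^h/(1-t)]$. Adding it shows that
$$\limsup_{k\to\infty}p_{k,i}\le\sup\{\nu_t(I):|I|=2qt^h/(1-t)\}.$$

The integrands in Eq. (3) are nonpositive. We apply the reverse Fatou lemma as $k\to\infty$, and again as $h\to\infty$. The Fact and an integration by parts then give
$$\limsup_{k\to\infty}\frac{\log\rho_k}{k}\le-\int_0^1\min\{\log\tfrac1t,\log q\}\,x'(t)\,dt=-\int_{1/q}^1\frac{f'(t)}{f(t)}\,dt=-\log\kappa_q .$$

**Uniformity in $q$:** Choose $q_1$ with $\kappa_{q_1}\ge\kappa e^{-\eta/4}$. Let $X_j'$ and $X_j''$ be independent and uniform on the first $q_1$ and the first $\lceil q/q_1\rceil$ nonnegative integers. The law of $X_j$ is pointwise at most $1+q_1/q$ times that of $X_j'+q_1X_j''$.

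Since $\sum_jw_{k,j}=\kappa^k$, the equation $\sum_jw_{k,j}(X_j'+q_1X_j'')=z$ confines $\sum_jw_{k,j}X_j''$ to an interval of length $\kappa^k$. Some weight is at least $\kappa^k/(2k+1)$, so this has probability at most $(2k+2)q_1/q$. Given the $X_j''$, the remaining sum is prescribed. Therefore
$$\rho_k(q)\le(1+q_1/q)^{2k+1}\,\frac{(2k+2)q_1}{q}\,\rho_k(q_1).$$
This proves the theorem whenever $(1+q_1/q)^2\le e^{\eta/4}$. The first part covers the finitely many other $q$. ∎

We next pass from one response to whole profiles. Write $\theta_m=\prod_{k=0}^m\rho_k(q)$.

**Lemma 1.** *Let $n>18(2m+1)$, let $y$ be random, and write $\Phi=\Phi^m_y$. For nodes $v\ne v'$, fixed vectors $z,z'$ and a fixed real $\lambda$:*

1. *$\Pr(\Phi(v)=z)\le\theta_m$.*
2. *$\Pr(\Phi(v)=z,\ \Phi(v')=z')\le\theta_m^2$ and $\Pr(\Phi(v')=\lambda\Phi(v))\le\theta_m$.*
3. *If $c:V\to\mathbb R$ is nonzero and supported on at most $18$ nodes, then $\Pr(\sum_uc(u)\Phi(u)=0)\le q^{-m-1}$.*

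*Proof of Lemma 1.* For 1, condition on the pixels of $B(v,k)$ outside one side of its sphere. This determines the coordinates before the $k$th. The $k$th coordinate is a constant plus a copy of $\sum_jw_{k,j}X_j$. Multiplying the conditional bounds over $k$ gives the claim.

For 2, nodes at distance more than $2m$ have independent profiles. Otherwise we may work in $\mathbb Z^2$ and choose $\ell$ with $\ell(v')>\ell(v)$. The side $v'+\Sigma_\ell(k)$ misses $B(v,k)$, and the side $v+\Sigma_{-\ell}(k)$ misses $B(v',k)$. Condition on the other pixels of these two balls. The earlier coordinates of both profiles are then determined, and the two $k$th coordinates are independent shifted copies of the same sum. Both bounds follow.

For 3, the $m$-neighborhood of the support misses a whole row and a whole column, so we may again work in $\mathbb Z^2$. There $A$ is multiplication by a nonconstant Laurent polynomial, so $c,Ac,\dots,A^mc$ are linearly independent. The equations $\langle A^kc,y\rangle=0$ thus determine $m+1$ pixels from the others. ∎

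### 5.3 A network that identifies almost every image

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. There is an unpooled network with one spectral layer, $K_{\max}=0$, degree at most $(1+\varepsilon)M_+$, and at most*
$$N^{(1+\varepsilon)^2\log\kappa/\log\kappa_q+o(1)}$$
*filters, which identifies a random image with probability $1-o(1)$. Only its mean features are needed.*

We show that two typical images with equal features agree, up to isometry, on one large square. We then extend this agreement to the whole image.

*Proof of Theorem 3.* Put
$$m=\lceil(1+\varepsilon/2)M_+\rceil,\quad\gamma=\varepsilon/5,\quad b=\lceil1/\gamma\rceil,\quad M=m+b+1.$$
We take $n$ large throughout, so that $M\le(1+\varepsilon)M_+$. Theorem 2 gives $\log\theta_m\le-m\log q-\frac12m^2\log\kappa_q+o(m^2)$. Since $m^2=O(\log N)$,
$$\theta_m\le N^{-1-2\gamma}.\tag{4}$$

We use the scales
$$\Lambda=q\lceil\log N\rceil,\qquad s=\Lambda^{10},\qquad D=\Lambda^{22},$$
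all of which are $N^{o(1)}$. We have $M^2=O(\Lambda)$. Also $m\to\infty$ and $m\log q=\Omega(\sqrt{\log N})$, so $q^m$ eventually exceeds every fixed power of $\Lambda$.

**Step 1: the filters.** Let $\mathcal Z$ be the set of unit vectors obtained by normalizing the possible nonzero profiles of order $M$. Let $a_z(y)$ be the total Euclidean length of the profiles of $y$ with direction $z$. The mean feature of the filter $\sum_k\alpha_kA^k$ is
$$\frac1N\sum_{z\in\mathcal Z}a_z(y)\,|\alpha\cdot z|.$$

The hyperplanes $z^\perp$ are distinct, and at a generic point of $z^\perp$ only $\alpha\mapsto|\alpha\cdot z|$ fails to be differentiable. These functions are thus linearly independent. We can therefore choose $|\mathcal Z|$ vectors $\alpha^{(i)}$ for which the matrix $(|\alpha^{(i)}\cdot z|)_{i,z}$ is invertible. These are our filters. Since $|\mathcal Z|\le R_M$, Eq. (2) gives the stated bound on their number.

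The features determine every $a_z$. Consequently, if $y$ and $y'$ have equal features, then for every open ray $\mathcal R$ from the origin in $\mathbb R^{m+1}$,
$$\sum_{v:\ \Phi_y^m(v)\in\mathcal R}\Phi_y^M(v)=\sum_{v:\ \Phi_{y'}^m(v)\in\mathcal R}\Phi_{y'}^M(v).\tag{5}$$

**Step 2: ambiguous nodes.** Call $v$ *ambiguous* if $\Phi^m_y(v)$ and $\Phi^m_y(v')$ lie on a common ray for some $v'\ne v$, which we call a *partner* of $v$. With probability $1-o(1)$:

- **(T1)** No $\Phi_y^m(v)$ is zero, and at most $N^{1-\gamma}$ nodes are ambiguous.
- **(T2)** Every ball of radius $M$ contains at most $b$ ambiguous nodes.
- **(T3)** For each side direction $\tau$, every progression of $2\Lambda$ nodes with step $\kappa\tau$ contains a pixel of value $0$.

A zero profile occurs with probability at most $N\theta_m$. A proportionality factor between nonzero profiles is a ratio of positive integers bounded by $q9^m$, so it has $N^{o(1)}$ possible values. By Lemma 1 and Eq. (4), the expected number of ambiguous nodes is at most $N^{1-2\gamma+o(1)}$. Markov's inequality gives (T1).

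The probability that some partners lie within distance $4M$ is at most $N^{1+o(1)}\theta_m=o(1)$. Exclude this event, and suppose that a ball of radius $M$ contains distinct nodes $v_0,\dots,v_b$ with partners $v_0',\dots,v_b'$. The partners are distinct, since otherwise two of the $v_i$ would be partners. Each is at distance more than $2M$ from all the $v_i$. For a fixed placement, we condition on the pixels in the balls $B(v_i,m)$ and distinguish two cases.

- If two partners lie within distance $2M$, we retain only these two pairs. By Lemma 1(2), the total probability is at most $N^{2+o(1)}\theta_m^2=o(1)$.
- Otherwise the partners have independent profiles. The total probability is at most $N(N^{1+o(1)}\theta_m)^{b+1}=o(1)$.

This proves (T2). Finally, (T3) fails with probability at most $4N(1-1/q)^{2\Lambda}\le4/N$.

**Step 3: charts and relations.** Partition $V$ into rectangular *cells* with sides between $D$ and $2D$. A node $v$ is *inner* if $B(v,M)$ lies in its cell. At most $4MN/D$ nodes are not inner.

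Let $Q=\{1,\dots,s\}^2$ and $Q^\circ=\{2,\dots,s-1\}^2$. A *chart* is an injective map $\pi$ from $Q$ to the inner unambiguous nodes such that
$$\sum_{\sigma\in S}A^ky\big(\pi(u+\sigma)\big)=A^{k+1}y\big(\pi(u)\big)\qquad(u\in Q^\circ,\ 0\le k\le m).\tag{6}$$
A *relation* is a nonzero $c:V\to\{-1,0,1\}$, supported on at most $18$ nodes, with $\sum_vc(v)\Phi^m_y(v)=0$. With probability $1-o(1)$:

- **(T4)** Every chart meets at most $\Lambda s$ cells.
- **(T5)** No union of at most $\Lambda s$ cells contains the supports of $\Lambda^2s$ relations at mutual distances greater than $2m$.

To prove (T4), order $Q$ lexicographically and let $\sigma^*$ be the largest element of $S$. Call the points outside $Q^\circ+\sigma^*$ *free*. There are at most $4s$ of them. At any other point $w$, Eq. (6) determines $\Phi^m_y(\pi(w))$ from the order-$M$ profiles at the images of earlier points.

Fix inner nodes as images of the free points, and fix a list of $J=(\Lambda-4)s$ further inner nodes. There are at most $N^{4s+J}$ choices. Reveal the cells of the images of the free points. Then process the other points $w$ in order.

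1. Compute the required profile $z$ from Eq. (6).
2. If an inner node of a revealed cell has profile $z$, assign the first such node to $w$.
3. Otherwise take the next node of the list. Stop with failure if its cell is already revealed. If not, reveal the cell, and assign the node to $w$ if its profile is $z$. Stop with failure if its profile differs.

Declare success once all $J$ listed nodes have been assigned. In item 3, the value $z$ depends only on previously revealed cells, while the tested profile depends only on a new cell. Success therefore has probability at most $\theta_m^J$.

Suppose that a chart meets more than $4s+J$ cells. Take its values at the free points, and list the first $J$ nodes at which it enters a further cell. Its nodes are unambiguous, so the procedure follows the chart and succeeds. Hence (T4) fails with probability at most
$$N^{4s+J}\theta_m^J\le N^{4s-2\gamma J}=o(1).$$

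For (T5), there are at most $N^{\Lambda s}$ unions, and each supports $\Lambda^{O(1)}$ candidate functions $c$. Candidates with separated supports involve disjoint pixels. By Lemma 1(3), the failure probability is at most
$$N^{\Lambda s}\big(\Lambda^{O(1)}q^{-m}\big)^{\Lambda^2s}\le\exp(\Lambda s\log N-\Lambda^2s)=o(1).$$

Call an image *typical* if it satisfies (T1)–(T5). In the next two steps, $y$ and $y'$ are typical images with equal features.

**Step 4: agreement on a square.** For each node $u$ that is unambiguous for $y'$, Eq. (5) provides a node $\pi(u)$ such that $\Phi^m_y(\pi(u))$ lies on the ray of $\Phi^m_{y'}(u)$. Distinct $u$ have distinct rays, so $\pi$ is injective. If $\pi(u)$ is unambiguous for $y$, Eq. (5) reads
$$\Phi^M_y(\pi(u))=\Phi^M_{y'}(u).\tag{7}$$

There are at most $2N^{1-\gamma}+4MN/D=o(N/s^2)$ nodes $u$ for which $\pi(u)$ is undefined, ambiguous or not inner. Some translate of $Q$ avoids them all, and we identify it with $Q$. By Eq. (7) and the definition of $A$ applied to $y'$, the restriction of $\pi$ to $Q$ is a chart for $y$.

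Call $u\in Q^\circ$ *faulty* if $\pi(u+S)\ne\pi(u)+S$. In that case Eq. (6) shows that
$$c_u=\mathbf 1_{\pi(u+S)}-\mathbf 1_{\pi(u)+S}$$
is a relation, supported in the cells met by the chart. Since $\pi$ is injective, each node belongs to at most $18$ of these supports. Each support is therefore within distance $2m$ of at most $324(4m+1)^2\le\Lambda^2$ of them, itself included. A greedy selection, together with (T4) and (T5), shows that fewer than $\Lambda^4s=\Lambda^{14}$ points are faulty.

Divide $Q$ into $\Lambda^{14}$ squares of side $\Lambda^3$. One of them has no faulty point. Removing its outer frame leaves a square $P\subset Q^\circ$ on which $\pi(u+S)=\pi(u)+S$.

On $P$, the map $\pi$ preserves 4-neighbor adjacency. This is immediate for $\kappa=2$. For $\kappa=3$ it holds because two nodes are 4-neighbors exactly when their $S$-neighborhoods share six nodes. Thus $\pi$ maps each unit square to a 4-cycle, which is again a unit square, and it agrees there with a graph isometry. By injectivity, a unit square sharing an edge with this one goes to the other unit square on the image edge, so the same isometry applies to it. Hence $\pi$ agrees on $P$ with a single graph isometry $g$.

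By Eq. (7), $y'=y\circ g$ on $P$. We replace $y$ by $y\circ g$, which preserves the features and (T1)–(T3).

**Step 5: agreement everywhere.** Extend both images periodically to $\mathbb Z^2$ and put $d=y'-y$. After moving the origin, $d$ vanishes on $B(0,r-1)$ for some $r\ge\Lambda^3/3$. We show that it then vanishes on the sphere of radius $r$. Induction on $r$ will give $d=0$.

Let $u$ be unambiguous for $y$, with $|u|<r-m$. Then $\Phi^m_{y'}(u)=\Phi^m_y(u)$. Apply Eq. (5) to this ray. The left side is the single term at $u$, and the right side contains the term at $u$. Profiles are nonnegative, so comparing the first $m+1$ coordinates excludes any further term. Therefore
$$A^kd(u)=0\qquad(0\le k\le M).\tag{8}$$

Now let $|v|=r-M$. By (T2), one of the $b+1$ spheres $|u|=r-k$, with $m<k\le M$, has no ambiguous node in $B(v,M)$. For this $k$, the function $A^kd$ vanishes on $B(v,M-k)$. Indeed, Eq. (8) applies where $|u|=r-k$, and at the other nodes $B(u,k)\subset B(0,r-1)$. Applying $A^{M-k}$ gives
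$$A^Md(v)=0\qquad\text{whenever }|v|=r-M.\tag{9}$$

Fix a side and put $d_i=d(re+i\tau)$ for $0<i<(\kappa-1)r$. If $v=(r-M)e+i\tau$ is a non-corner point of the side of radius $r-M$, then $B(v,M)$ meets the sphere of radius $r$ exactly in $v+\Sigma_\ell(M)$. Eq. (9) becomes $\sum_jw_{M,j}d_{i+j}=0$. With $E$ denoting the shift, this says that $f(E)^Md=0$ on every window within the index range. Multiplying by $(1-E)^M$ gives $(1-E^\kappa)^Md=0$.

On each residue class modulo $\kappa$, the sequence $d_i$ is thus a polynomial of degree less than $M$. Each class has at least $r/2-2>2\Lambda^2\ge2qM$ terms, while $d$ takes fewer than $2q$ values. A nonconstant polynomial would take each value fewer than $M$ times, so each polynomial is constant.

The equation $f(E)^Md=0$ now says that these $\kappa$ constants sum to zero. By (T3), each class contains a pixel where $y=0$, and hence $d\ge0$. All the constants therefore vanish.

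Only the four corners remain. At $v=(r-M)e$, Eq. (9) now reduces to $d(re)=0$. This completes the induction. Typical images with equal features are therefore isometric.

**Step 6: atypical competitors.** Call an isometry orbit *bad* if it contains no typical image, and *good* otherwise. A nonidentity isometry fixes at most $2n$ nodes, and hence at most $q^{3N/4}$ images. All but $8Nq^{3N/4}$ images thus have orbits of size $8N$. Since $o(q^N)$ images are atypical, there are $o(q^N/N)$ bad orbits.

Distinct good orbits have distinct features, so each bad orbit shares its features with at most one good orbit. The number of images that are not identified is at most $16N$ times the number of bad orbits, which is $o(q^N)$. ∎

### 5.4 Discussion

Theorems 1 and 3, together with Eq. (1), give the following result.

**Corollary 1.** *Let $\log q=o(\log N)$, and let $M^*$ be the least total degree of an unpooled network that identifies at least half of all periodic images. Then*
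$$(1-o(1))M_-\le M^*\le(1+o(1))M_+ .$$
*If $q\to\infty$, then $M^*\sim M_-$. If $q$ is fixed, then*
$$(1-o(1))\sqrt{\frac{2\log N}{\log\kappa}}\le M^*\le(1+o(1))\sqrt{\frac{2\log N}{\log\kappa_q}},$$
*and the least total degree with pooling is also $\Theta(\sqrt{\log N})$.*

For fixed $q$, the limiting ratio of the upper bound to the lower bound, rounded up, is as follows.

| Gray levels | 2 | 16 | 256 |
|---|---|---|---|
| 4-neighbor grid | 1.553 | 1.047 | 1.003 |
| 8-neighbor grid | 1.428 | 1.031 | 1.002 |

The degree behaves differently from the kernel size of a convolutional network. Square patches of $(1+o(1))\log_qN$ pixels determine a random image in a box [9]. An unpooled network on the 4-neighbor grid needs a receptive field of at least $(4-o(1))\log_2N$ pixels, however large the fixed value of $q$ is.

A large width is also necessary. In an unpooled network of total degree $M=O(\sqrt{\log N})$, each mean is determined by an integer vector $\sum_v\pm\Phi^M_y(v)$. Each variance is determined by that mean and the integers $\langle y,A^jy\rangle$ with $j\le2M$. Every feature thus takes at most $\exp(N^{o(1)})$ values. Identifying half of the images requires at least $q^N/(16N)$ different outputs, and hence at least $N^{1-o(1)}$ features. For $q\to\infty$, Theorem 3 uses $N^{1+O(\varepsilon)}$ features, so its degree and width are simultaneously near-optimal.

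Finally, Theorem 2 with $q=\kappa=2$ applies to the bisection problem for binomial coefficients [15]. It shows that $\sum_j\pm\binom kj=0$ has at most $(3/2)^{k+o(k)}$ solutions. For odd $k$, symmetry gives at least $2^{(k+1)/2}$.

## 6 Conclusion

For almost every periodic image, the invariance of TIGraNet can be strengthened to identification up to graph isometry. Without pooling, the required degree is governed by the capacity of the grid spectrum. We have determined it asymptotically when the number of gray levels tends to infinity and remains $N^{o(1)}$. For fixed $q$, a factor $1+O(1/q)$ separates our bounds, and with pooling we have determined only the order of magnitude. The construction uses exact arithmetic and filters obtained by an existence argument. It makes no claim about noise, training or natural image distributions.
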